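# A Sharp Bound on Scale Efficiency from Reference Sets in DEA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tone (1995) proposed reading the returns-to-scale of a BCC-projected activity from its reference set. When all reference DMUs show constant returns, the rule declares the projection scale efficient, and this can be wrong. We determine exactly how large the error can be for positive data with $m$ inputs and $s$ outputs. Suppose that, over such a reference set, the ratio of any two inputs varies by a factor of at most $R>1$, and the ratio of any two outputs by a factor of at most $S>1$. Then the scale efficiency of the projection is at least
$$\frac{m\,(R^{1/m}-1)}{R-1}\cdot\frac{1+(s-1)S^{-1/2}}{s}.$$
This constant is best possible. If $m+s\ge3$, it is approached both by projections with increasing returns and by projections with decreasing returns. We also characterize the best constant for reference sets of any given maximum size. The proof rests on a sharp inequality between the diagonal of a stochastic matrix and its Birkhoff cross ratio.

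**Keywords:** DEA, returns to scale, scale efficiency, reference set, Doeblin coefficient

## 1 Introduction

Banker, Charnes and Cooper (1984) and Banker and Thrall (1992) classified efficient activities as having increasing, constant or decreasing returns-to-scale (IRS, CRS, DRS). Tone (1995, 1996) proposed to classify the projection of an inefficient DMU (Decision Making Unit) by the classes found in its reference set. He proved that an IRS member makes the projection IRS and that a DRS member makes it DRS.

In the remaining case all members show CRS, and Tone (1995) concludes that the projection does too. The argument uses the assertion that a nonnegative combination of CCR-efficient DMUs is CCR-efficient. This is true only when the DMUs share an efficient face of the CCR cone, and sharing a BCC face is not enough. We claim no novelty for this observation, and note that an erratum to the paper has appeared (Tone, 2005). Later procedures, such as those of Zarepisheh, Soleimani-damaneh and Pourkarimi (2006) and Mehdiloozad and Sahoo (2015), obtain the class by solving a further linear program.

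It remains to ask how much of the conclusion survives without that program. A BCC-efficient activity shows CRS exactly when its scale efficiency is 1. If all reference DMUs have scale efficiency 1, how low can that of the projection be? To our knowledge this has not been determined.

We answer the question for positive data, in terms of the spread $R$ of the input mixes and the spread $S$ of the output mixes in the reference set. Put
$$\Phi_d(R)=\frac{d\,(R^{1/d}-1)}{R-1},\qquad \Psi_d(S)=\frac{1+(d-1)S^{-1/2}}{d}\qquad(R,S>1).\tag{1}$$
The greatest lower bound is $\Phi_m(R)\Psi_s(S)$. The bound needs no restriction on the number, sizes or mixes of the other DMUs. Inputs and outputs enter it differently. The worst input mixes are the cyclic shifts of a geometric progression, whereas in the worst output mixes each DMU specializes in one output.

Section 2 fixes the models and notation, and Section 3 proves two matrix inequalities. Section 4 contains the bound and the matching construction. Examples follow in Section 5, the output orientation in Section 6, and related work in Section 7.

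## 2 The CCR and BCC Models

The data are matrices $X=(x_j)\in\mathbb R^{m\times n}$ and $Y=(y_j)\in\mathbb R^{s\times n}$. Throughout the paper *all data are positive*. We write $e$ for a row or column of ones. An activity $(x,y)$ of a set $P$ is *efficient* in $P$ if no other $(x',y')\in P$ has $x'\le x$ and $y'\ge y$.

### 2.1 The CCR Model

The model of Charnes, Cooper and Rhodes (1978) uses
$$P_C=\{(x,y)\mid x\ge X\lambda,\ y\le Y\lambda,\ \lambda\ge0\},\qquad \theta_C(x,y)=\min\{\theta\mid(\theta x,y)\in P_C\}.$$
Efficient activities of $P_C$ are called *CCR-efficient*. A CCR-efficient DMU has $\theta_C=1$.

### 2.2 The BCC Model

Adding the constraint $e\lambda=1$ gives the set $P_B$, whose efficient activities are called *BCC-efficient*. DMU$_o$ is evaluated by
$$(BCC_o)\qquad \min\ \theta_B\quad\text{subject to}\quad X\lambda\le\theta_Bx_o,\quad Y\lambda\ge y_o,\quad e\lambda=1,\quad\lambda\ge0 .$$
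Let $\lambda^*$ be an optimal solution with the largest sum of slacks. The *reference set* is $E_o=\{j\mid\lambda_j^*>0\}$ and the *BCC-projection* is $(X\lambda^*,Y\lambda^*)$. The projection and all members of $E_o$ are BCC-efficient.

For a positive BCC-efficient activity $(x,y)$, consider the solutions $(v,u,u_0)$ of
$$vx=1,\qquad uy-u_0=1,\qquad uy_j-vx_j\le u_0\ \ (j=1,\dots,n),\qquad v\ge0,\ u\ge0.\tag{2}$$

**Theorem 1 (Banker and Thrall, 1992)** *The activity shows IRS if $\sup u_0<0$, DRS if $\inf u_0>0$, and CRS otherwise.*

The *scale efficiency* of a BCC-efficient activity is $\theta_C(x,y)$. By linear programming duality it equals 1 exactly when (2) has a solution with $u_0=0$, that is, under CRS. Our results concern the scale efficiency of the projection. When the slacks vanish, it equals the ratio of the CCR and BCC scores of DMU$_o$.

### 2.3 The Spread of Mixes

**Definition 1 (Spread)** *The* spread *of a positive matrix $A$ is*
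$$\Delta(A)=\max_{i,i',j,j'}\frac{a_{ij}\,a_{i'j'}}{a_{ij'}\,a_{i'j}}.$$
*The* input spread *and* output spread *of a set of DMUs are the spreads of the corresponding columns of $X$ and $Y$.*

Thus the input spread is the largest factor by which a ratio of two inputs varies within the set. It does not depend on the units of measurement or on the sizes of the DMUs. The number $\log\Delta(A)$ is the projective diameter of Birkhoff (1957).

**Lemma 1** *The spread is unchanged when rows or columns are multiplied by positive numbers. It does not increase when rows are deleted, or when the columns are replaced by nonzero nonnegative combinations of them.*

*Proof.* Only the last claim needs an argument. Multiply $a_{ij}a_{i'j'}\le\Delta(A)\,a_{ij'}a_{i'j}$ by $\mu_j\mu'_{j'}\ge0$ and sum over $j,j'$. This gives $(A\mu)_i(A\mu')_{i'}\le\Delta(A)\,(A\mu')_i(A\mu)_{i'}$. □

## 3 Two Inequalities for Stochastic Matrices

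A nonnegative matrix is *stochastic* if each row sums to 1. The first inequality will be applied to the shares of the reference DMUs in the inputs.

**Theorem 2** *Let $R>1$, and let $W$ be a positive stochastic $d\times d$ matrix with $\Delta(W)\le R$. Then*
$$\prod_{j=1}^d\bigl(1+(R-1)w_{jj}\bigr)\ge R .$$

*Proof.* We prove a stronger statement by induction on $d$. Let $W$ be positive and stochastic, let $R>1$, and let $p_1,\dots,p_d$ satisfy
$$w_{jj}\le p_j,\qquad w_{ji}w_{il}\le Rp_i\,w_{jl}\qquad\text{for all }i,j,l,\tag{3}$$
where indices may coincide. We claim that $\prod_j(1+(R-1)p_j)\ge R$. The theorem is the case $p_j=w_{jj}$.

Write $p=p_d$. If $p\ge1$, the last factor alone is at least $R$, and the others exceed 1. This covers $d=1$. So let $d\ge2$ and $p<1$. Put $\varepsilon=1/(1-w_{dd})$, so that $\varepsilon\le1/(1-p)$. For $j,l<d$ define
$$w'_{jl}=w_{jl}+\varepsilon\,w_{jd}w_{dl},\qquad p'_j=p_j\,\frac{1+(R-1)p}{1-p},\qquad R'=\frac{R}{1+(R-1)p}.$$
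Row $j$ of $W'$ sums to $1-w_{jd}+\varepsilon w_{jd}(1-w_{dd})=1$. Also $R'>1$, and
$$(R'-1)p'_j=(R-1)p_j,\qquad R'p'_j=\frac{Rp_j}{1-p}.\tag{4}$$

We check (3) for the primed quantities. Since $w_{jd}w_{dj}\le Rp\,w_{jj}$,
$$w'_{jj}\le w_{jj}(1+\varepsilon Rp)\le p_j\Bigl(1+\frac{Rp}{1-p}\Bigr)=p'_j .$$
Next fix $i,j,l<d$, and put $c=Rp_i$ and
$$L=w_{ji}w_{il},\quad T=w_{jd}w_{dl},\quad F=w_{di}w_{id},\quad U=w_{jd}w_{di}w_{il},\quad V=w_{ji}w_{id}w_{dl}.$$
Four applications of (3), each with middle index $i$, give
$$L\le c\,w_{jl},\qquad F\le c\,w_{dd},\qquad U\le cT,\qquad V\le cT.$$
Moreover $UV=LTF$. Hence $(cT-U)(cT-V)\ge0$ yields
$$U+V\le cT+\frac{LF}{c}\le cT+Lw_{dd}.$$
Using $1+\varepsilon w_{dd}=\varepsilon$ and (4), we obtain
$$
\begin{aligned}
w'_{ji}w'_{il}&=L+\varepsilon(U+V)+\varepsilon^2TF\\
&\le L+\varepsilon cT+\varepsilon Lw_{dd}+\varepsilon^2cTw_{dd}\\
&=\varepsilon\,(L+\varepsilon cT)\ \le\ \varepsilon c\,w'_{jl}\ \le\ R'p'_i\,w'_{jl}.
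\end{aligned}
$$

The induction hypothesis and (4) now give $\prod_{j<d}(1+(R-1)p_j)\ge R'$. Multiplying by $1+(R-1)p$ proves the claim. □

The second inequality will be applied to the shares in the outputs. For $S>1$ put
$$\kappa=S^{-1/2},\qquad g(q)=\frac{\kappa q}{1-(1-\kappa)q}\qquad(0\le q\le1).$$
The function $g$ is strictly increasing and strictly convex, with $g(0)=0$ and $g(1)=1$.

**Theorem 3** *Let $W$ be a positive stochastic $d\times d$ matrix with $\Delta(W)\le S$. Then $\sum_r g(w_{rr})\le1$.*

*Proof.* Put $q_r=w_{rr}$, $\xi_r=\sqrt{q_r}/(1-(1-\kappa)q_r)$ and $T=\sum_r\xi_r\sqrt{q_r}$. For $r\ne l$ we have $w_{rl}w_{lr}\ge\kappa^2q_rq_l$, and so
$$\xi_r^2w_{rl}+\xi_l^2w_{lr}\ge2\kappa\,\xi_r\xi_l\sqrt{q_rq_l}.$$
Therefore
$$\sum_r\xi_r^2=\sum_{r,l}\xi_r^2w_{rl}\ge(1-\kappa)\sum_r\xi_r^2q_r+\kappa T^2 .$$
Since $\sum_r\xi_r^2(1-(1-\kappa)q_r)=T$, this says $T\ge\kappa T^2$. Thus $\sum_rg(q_r)=\kappa T\le1$. □

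**Corollary 1** *Let $W$ be a positive stochastic matrix, not necessarily square. Assign a row $i(j)$ to each column $j$, and put $\pi_i=\sum_{j:\,i(j)=i}w_{ij}$.*

1. *If $\Delta(W)\le R$, then $\prod_i(1+(R-1)\pi_i)\ge R$.*
2. *If $\Delta(W)\le S$, then $\sum_ig(\pi_i)\le1$.*

*Proof.* Delete the rows that are not assigned to any column, for which $\pi_i=0$. Then add together the columns assigned to the same row. The result is a square positive stochastic matrix whose diagonal consists of the nonzero $\pi_i$. By Lemma 1, Theorems 2 and 3 apply to it. □

## 4 Characterization of the Worst Case

### 4.1 The Constant

Fix $m,s$, numbers $R,S>1$, and a bound $k\ge1$ on the size of the reference set. Let $Q$ range over the nonnegative $m\times s$ matrices with at most $k$ nonzero entries. Denote the row sums of $Q$ by $\alpha_i$ and its column sums by $\beta_r$. We define $\Theta_k$ as the least $t\ge0$ for which some such $Q$ satisfies
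$$\prod_{i=1}^m\bigl(1+(R-1)\,t\,\alpha_i\bigr)\ge R,\tag{5}$$
$$\beta_r\le1\ \ (r=1,\dots,s),\qquad \sum_{r=1}^sg(\beta_r)\le1.\tag{6}$$
A matrix whose only nonzero entry is 1 is feasible with $t=1$, and the feasible pairs with $t\le1$ form a compact set. Hence the minimum exists, and $0<\Theta_k\le1$.

We regard the nonzero entries of $Q$ as the edges of a bipartite graph on its rows and columns. A cycle can be broken by alternately adding and subtracting a suitable constant along it. Thus the graph can be reduced to a forest without changing any row or column sum.

**Theorem 4** *Let $a=\min(k,m)$ and $b=\min(k,s)$. Then*
$$\Theta_k\ge\Phi_a(R)\,\Psi_b(S),$$
*with equality if and only if $k\ge a+b-\gcd(a,b)$.*

*Proof.* Let $(t,Q)$ be feasible, and let $T$ be the sum of the entries of $Q$. The nonzero entries lie in some $a\times b$ submatrix.

By (5) and the arithmetic-geometric mean inequality, $(1+(R-1)tT/a)^a\ge R$. That is, $tT\ge\Phi_a(R)$.

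By (6) and convexity, $g(T/b)\le1/b$. Since $g\bigl(1/(1+(b-1)\kappa)\bigr)=1/b$, we get $T\le1/\Psi_b(S)$. The two estimates prove the inequality.

Equality forces the $a$ row sums to be equal and the $b$ column sums to be equal. Conversely, a matrix with such sums, scaled to $T=1/\Psi_b(S)$, is feasible with $t=\Phi_a(R)\Psi_b(S)$.

It remains to see that the least number of nonzero entries in a nonnegative $a\times b$ matrix with equal positive row sums and equal column sums is $a+b-\delta$, where $\delta=\gcd(a,b)$. This is known (see Loukaki, 2023), and the argument is short. A connected component with $a'$ rows and $b'$ columns has $a'/a=b'/b$, so $a'$ is a multiple of $a/\delta$. There are therefore at most $\delta$ components and at least $a+b-\delta$ edges. For the converse, take $\delta$ diagonal blocks of ones, each of size $(a/\delta)\times(b/\delta)$, and reduce each to a forest. □

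In particular, equality holds if $k\ge m+s-\gcd(m,s)$, if $k\le\min(m,s)$, if $\min(m,s)=1$, or if $k=2$. Since $\Theta_k$ is nonincreasing in $k$, the last case shows that $\Theta_k<1$ whenever $k\ge2$ and $m+s\ge3$.

### 4.2 The Lower Bound

Let
$$(x,y)=\sum_{j\in E}\lambda_j(x_j,y_j),\qquad\lambda_j>0\ \ (j\in E).\tag{7}$$
We write $(x)_i$ and $(y)_r$ for the components of $x$ and $y$. The smallest input share and the largest output share of DMU$_j$ are
$$p_j=\min_i\frac{\lambda_jx_{ij}}{(x)_i},\qquad q_j=\max_r\frac{\lambda_jy_{rj}}{(y)_r}.$$

**Lemma 2** *For every $j\in E$, we have $\theta_C(x,y)\ge(p_j/q_j)\,\theta_C(x_j,y_j)$.*

*Proof.* Let $\theta=\theta_C(x,y)$. The activity $(q_j/\lambda_j)(\theta x,y)$ belongs to $P_C$. Its output is at least $y_j$, and its input is at most $\theta(q_j/p_j)x_j$. Hence $\theta_C(x_j,y_j)\le\theta q_j/p_j$. □

**Theorem 5 (Lower Bound)** *Suppose that $E$ has at most $k$ members, input spread at most $R$ and output spread at most $S$. Then the activity (7) satisfies*
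$$\theta_C(x,y)\ge\Theta_k\,\min_{j\in E}\theta_C(x_j,y_j).$$

*Proof.* Let $t=\max_jp_j/q_j$. By Lemma 2 it suffices to show that $t\ge\Theta_k$.

For each $j\in E$, choose an input $i(j)$ attaining $p_j$ and an output $r(j)$ attaining $q_j$. Define
$$Q_{ir}=\sum_{j:\ i(j)=i,\ r(j)=r}q_j .$$
This matrix has at most $k$ nonzero entries.

The share matrices $(\lambda_jx_{ij}/(x)_i)$ and $(\lambda_jy_{rj}/(y)_r)$ are stochastic. By Lemma 1 their spreads are at most $R$ and $S$. We apply Corollary 1 to each. For the inputs, $\pi_i=\sum_{j:\,i(j)=i}p_j\le t\alpha_i$, so (5) holds. For the outputs, $\pi_r=\sum_{j:\,r(j)=r}q_j=\beta_r$, and this is at most 1, so (6) holds. Thus $(t,Q)$ is feasible. □

### 4.3 The Worst Data Sets

A BCC-projection is a special combination, because it lies on the BCC frontier. The next theorem shows that this does not improve the bound, even when the spreads are restricted over the whole data set.

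**Theorem 6 (Sharpness)** *Let $k\ge2$, $m+s\ge3$, $R,S>1$ and $\Theta_k<\theta<1$. Prescribe either IRS or DRS. There is a positive data set of at most $k+2$ DMUs, with $\Delta(X)\le R$ and $\Delta(Y)\le S$, containing a BCC-inefficient DMU$_o$ such that:*

1. *$(BCC_o)$ has a unique optimal solution;*
2. *$E_o$ has at most $k$ members, all CCR-efficient and hence all with CRS;*
3. *the BCC-projection has scale efficiency at most $\theta$ and the prescribed returns-to-scale.*

*Proof.* Write $\Theta=\Theta_k$. Take an optimal $Q$ whose graph is a forest, and let $E$ be its edge set. Equality holds in (5), since otherwise $t$ could be lowered. Also $\sum_rg(\beta_r)=1$. Otherwise all $\beta_r<1$, and we could multiply $Q$, and divide $t$, by a number slightly larger than 1.

*Step 1: the input mixes.* Let $N_1=1$ and $N_{i+1}=N_i(1+(R-1)\Theta\alpha_i)$. Then $1=N_1\le\dots\le N_{m+1}=R$. Define the $m\times m$ matrix
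$$A_{il}=\begin{cases}N_l/N_i,&l\ge i,\\ RN_l/N_i,&l<i.\end{cases}$$
If $\alpha_i>0$, then $N_i<N_{i+1}\le R$. Hence
$$A_{ii}=1,\qquad A_{il}>1\quad(l\ne i,\ \alpha_i>0).\tag{8}$$
Since $\Theta\alpha_lN_l=(N_{l+1}-N_l)/(R-1)$,
$$\sum_lA_{il}\,\Theta\alpha_l=\frac{(R-N_i)+R(N_i-1)}{(R-1)N_i}=1 .$$
Thus $A\alpha=e/\Theta$.

Up to scaling of rows and columns, $A$ is the matrix $M$ with $R$ below the diagonal and 1 elsewhere. The first row of $M$ is $e$, and row $i+1$ minus row $i$ is $R-1$ times the $i$th unit vector. So $A$ is nonsingular. A cross ratio $M_{il}M_{i'l'}/(M_{il'}M_{i'l})$ exceeding $R$ would equal $R^2$. This requires $l<i\le l'<i'\le l$, which is impossible. So $\Delta(A)\le R$.

*Step 2: the output mixes.* Let $D_r=\kappa/(1-(1-\kappa)\beta_r)$. Then $\kappa\le D_r\le1$ and $\sum_r\beta_rD_r=\sum_r g(\beta_r)=1$. Define the $s\times s$ matrix $B$ by $B_{rr}=1$ and $B_{rl}=\kappa D_l/D_r$ for $l\ne r$. If $\beta_r>0$, then $D_r>\kappa$. Hence
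$$B_{rr}=1,\qquad B_{rl}<1\quad(l\ne r,\ \beta_r>0).\tag{9}$$
Moreover $\sum_lB_{rl}\beta_l=\kappa/D_r+(1-\kappa)\beta_r=1$, so $B\beta=e$.

Up to scaling, $B$ has 1 on the diagonal and $\kappa$ elsewhere. So $B$ is nonsingular and $\Delta(B)\le\kappa^{-2}=S$.

For $(i,r)\in E$, let $\bar z_{ir}$ be the activity whose input is column $i$ of $A$ and whose output is column $r$ of $B$. Then
$$\bar z:=\sum_{(i,r)\in E}Q_{ir}\,\bar z_{ir}=(A\alpha,B\beta)=(e/\Theta,\ e).$$
The $\bar z_{ir}$ are linearly independent. Indeed, as $A$ and $B$ are nonsingular, the coefficients of a vanishing combination have zero row and column sums. On a forest this forces all coefficients to vanish, as one sees by removing leaves.

*Step 3: the DMUs.* For DRS choose any $\gamma\in(0,1)$, and for IRS any $\gamma>1/\theta$. Put $\bar z_G=\gamma(\theta e/\Theta,\ e)$. For $c>0$, consider the linear function $h(x',y')=ey'-c\,ex'$. We have
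$$h(\bar z_G)-h(\bar z)=(\gamma-1)s-c\,(\gamma\theta-1)\,m/\Theta .$$
For DRS, take $c$ so small that this difference is negative and all $h(\bar z_{ir})$ are positive. For IRS, take $c$ so large that the difference is negative and all $h(\bar z_{ir})$ are negative. Let $\sigma=\pm1$ be the common sign of the $h(\bar z_{ir})$, and put
$$H=|h(\bar z)|=\sum_{(i,r)\in E}Q_{ir}|h(\bar z_{ir})|,\qquad z=(x,y)=\bar z/H .$$
The data set consists of
$$z_{ir}=\frac{\bar z_{ir}}{|h(\bar z_{ir})|}\quad((i,r)\in E),\qquad z_G=(\gamma\theta x,\ \gamma y),\qquad z_o=(2x,\ y).$$
Every input vector is a nonnegative combination of columns of $A$, and every output vector is one of columns of $B$. Lemma 1 gives $\Delta(X)\le R$ and $\Delta(Y)\le S$.

The activity $z$ is the convex combination of the $z_{ir}$ with positive weights $\lambda^*_{ir}=Q_{ir}|h(\bar z_{ir})|/H$. Furthermore,
$$h(z_{ir})=h(z)=\sigma,\qquad h(z_G)<\sigma,\qquad h(z_o)<\sigma.\tag{10}$$

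*Step 4: the reference set.* The pair $(\theta_B,\lambda)=(1/2,\lambda^*)$ is feasible for $(BCC_o)$. Any feasible pair with $\theta_B\le1/2$ has $X\lambda\le x$ and $Y\lambda\ge y$. Then $h(X\lambda,Y\lambda)\ge\sigma$, strictly so unless $(X\lambda,Y\lambda)=z$. By (10), $(X\lambda,Y\lambda)=z$ and $\lambda$ is supported on $E$. Hence $\theta_B=1/2$, and linear independence gives $\lambda=\lambda^*$. So the optimal solution is unique, $E_o=E$, and the projection is $z$.

*Step 5: CCR-efficiency of its members.* Fix $(i,r)\in E$, and let $f$ be the linear function "output $r$ minus input $i$". By (8) and (9), $f$ vanishes at $z_{ir}$ and is negative at every other $z_{i'r'}$. It is negative at $z_G$ because $\theta>\Theta$, and at $z_o$ because $\Theta\le1$.

Suppose that $(X\mu,Y\mu)$, with $\mu\ge0$, uses at most the input of $z_{ir}$ and produces at least its output. Then $f(X\mu,Y\mu)\ge0$, so only $\mu_{ir}$ can be nonzero. The inputs give $\mu_{ir}\le1$ and the outputs give $\mu_{ir}\ge1$. Thus $z_{ir}$ is CCR-efficient.

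*Step 6: the projection.* Since $(\theta x,y)=z_G/\gamma\in P_C$, we have $\theta_C(x,y)\le\theta$. For any solution of (2) at $z$, the constraint for $z_G$ reads $\gamma(1+u_0)-\gamma\theta\le u_0$. Hence
$$1+u_0\ge\frac{1-\gamma\theta}{1-\gamma}>1\quad(\gamma<1),\qquad 1+u_0\le\frac{\gamma\theta-1}{\gamma-1}<1\quad(\gamma>1/\theta).\tag{11}$$
By Theorem 1, $z$ shows DRS in the first case and IRS in the second. □

**Corollary 2 (Scale Efficiency of the Projection)** *Consider BCC-projections whose reference sets consist of CRS DMUs and have input and output spreads at most $R>1$ and $S>1$. Over positive data sets, the infimum of their scale efficiencies is*

1. *$\Theta_k$, for given $m,s$ and at most $k$ reference DMUs;*
2. *$\Phi_m(R)\Psi_s(S)$, for given $m,s$ and any number of reference DMUs;*
3. *$\Phi_k(R)\Psi_k(S)$, for any $m,s$ and at most $k$ reference DMUs;*
4. *$\dfrac{\ln R}{(R-1)\sqrt S}$, with no restriction on $m$, $s$ or $k$.*

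*Proof.* Part 1 follows from Theorems 5 and 6. In the cases not covered by Theorem 6, namely $k=1$ or $m=s=1$, we have $\Theta_k=1$ by Theorem 4, and Theorem 5 suffices. The other parts follow from Theorem 4, because $\Phi_d(R)$ decreases to $\ln R/(R-1)$ and $\Psi_d(S)$ decreases to $S^{-1/2}$ as $d\to\infty$. □

**Remark 1.** Let $R$ and $S$ tend to infinity. With one input the scale efficiency remains at least $1/\min(k,s)$, and this is best possible. With two inputs, one output and two reference DMUs, no positive bound remains.

**Remark 2.** The scale elasticity $vx/uy=1/(1+u_0)$ admits no similar bound when $k\ge2$ and $m+s\ge3$. By (11), all its values at $z$ tend to 0 as $\gamma\uparrow1$, and to infinity as $\gamma\downarrow1/\theta$. This happens however close $R$ and $S$ are to 1.

**Remark 3.** Suppose that $k\ge m+s-\gcd(m,s)$ in Theorem 6. Then $Q$ has equal row sums and equal column sums, so
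$$A_{il}=R^{((l-i)\bmod m)/m},\qquad B_{rl}=S^{-1/2}\quad(l\ne r).$$
All reference DMUs now have the same ratio of total output to total input. If $z_G$ is deleted, this ratio is the largest in the data, and $z$ has scale efficiency 1. The BCC score, the reference DMUs, their weights and their classes all stay the same. Hence even complete knowledge of the reference set cannot distinguish scale efficiency 1 from a value arbitrarily close to $\Phi_m(R)\Psi_s(S)$.

## 5 Numerical Examples

Table 1 shows the cyclic construction for $m=3$, $s=1$ and $R=8$, where the bound is $\Phi_3(8)=3/7\approx0.429$.

**Table 1: A Nearly Worst Data Set**

| DMU | Input 1 | Input 2 | Input 3 | Output | BCC (RTS) | Reference Set |
|---|---|---|---|---|---|---|
| D1 | 3 | 12 | 6 | 300 | 1 (CRS) | |
| D2 | 6 | 3 | 12 | 300 | 1 (CRS) | |
| D3 | 12 | 6 | 3 | 300 | 1 (CRS) | |
| G | 2 | 2 | 2 | 198 | 1 (CRS) | |
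| O | 14 | 14 | 14 | 300 | 0.5 | D1, D2, D3 |

The projection of O is $(7,7,7;300)$. It shows DRS and has scale efficiency $100/231\approx0.433$. If G is replaced by $(8,8,8;792)$, the last two columns and the scale efficiency are unchanged, but the projection shows IRS.

Our second example uses the hospital data of Tone (1995), four rows of which appear in Table 2.

**Table 2: Four CRS Hospitals**

| Hospital | Doctor | Nurse | Outpatient | Inpatient |
|---|---|---|---|---|
| H2 | 3985 | 25643 | 135871 | 130580 |
| H3 | 4324 | 26978 | 133655 | 168473 |
| H6 | 5376 | 37562 | 182576 | 217615 |
| H10 | 8554 | 48955 | 257370 | 312877 |

Hospital H5 has the reference set {H2, H3, H10} and is reported there as CRS. However,
$$\mathrm{H2}+4\,\mathrm{H3}=(21281,\ 133555;\ 670491,\ 804472),$$
$$1.7\,\mathrm{H6}+1.4\,\mathrm{H10}=(21114.8,\ 132392.4;\ 670697.2,\ 807973.3).$$
The second activity is strictly better in all four coordinates. So every combination giving positive weight to both H2 and H3 has $\theta_C<1$, and the projection of H5 does not show CRS.

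The spreads of the reference set are below $R=1.125$ and $S=1.312$. From these two numbers alone, Corollary 2 guarantees a scale efficiency above $0.908$. With the weights $\lambda^*\approx(0.0755,\,0.5783,\,0.3463)$, Lemma 2 applied to H10 raises the guarantee to $0.974$. Neither estimate needs another linear program.

## 6 The Output Oriented Case

The output oriented model maximizes $\tau$ subject to $X\lambda\le x_o$, $Y\lambda\ge\tau y_o$, $e\lambda=1$ and $\lambda\ge0$. Theorem 5 holds for every combination of the form (7), so it applies to these projections as well.

For sharpness, replace $z_o$ in Step 3 by $(x,y/2)$. Relation (10) still holds, and the functions $f$ of Step 5 are still negative at $z_o$. A feasible solution with $\tau\ge2$ has $X\lambda\le x$ and $Y\lambda\ge y$. As in Step 4, the unique optimum is $\tau=2$, $\lambda=\lambda^*$. Therefore Theorem 6 and Corollary 2 hold in this orientation with the same constants.

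## 7 Comparisons with Other Results

### 7.1 Tone (1995) and Bogetoft and Wang (2005)

Theorem 1 and Theorem 4(2) of Tone (1995) would make every constant in Corollary 2 equal to 1. Our results give the largest constants that can replace 1 in terms of $k,m,s,R,S$. His conclusions for reference sets containing an IRS or a DRS member are unaffected.

Bogetoft and Wang (2005) measure the *harmony effect* of a merger by the efficiency of the average of the merging firms, after each has been radially projected. They compute it from the data by linear programming. Radial projection does not change spreads. So, in the CCR model with positive data, Theorem 5 shows that this index is at least $\Theta_k$ for $k$ firms with spreads at most $R$ and $S$. The bound is sharp for mergers of at most $k$ firms, because the weights in Theorem 6 can be absorbed into the sizes of the DMUs without changing $P_C$.

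### 7.2 Birkhoff (1957) and Cohen and Fausti (2023)

For a stochastic matrix $W$, the sums $\sum_j\min_iw_{ij}$ and $\sum_j\max_iw_{ij}$ are the *Doeblin* and *max-Doeblin coefficients* (see Makur and Singh, 2023). If $W$ is positive, has $d$ rows and has $\Delta(W)\le R$ with $R>1$, then
$$\sum_j\min_iw_{ij}\ge\Phi_d(R),\qquad\sum_j\max_iw_{ij}\le\frac1{\Psi_d(R)}.\tag{12}$$
To see this, assign each column to a row attaining its minimum, or its maximum, in Corollary 1. Then use the two mean inequalities from the proof of Theorem 4. The matrices of Remark 3, with $m=s=d$, $S=R$ and rows normalized, attain equality.

For $d=2$, both inequalities say that half the $\ell_1$ distance between the rows is at most $(\sqrt R-1)/(\sqrt R+1)$. This is Birkhoff's contraction constant, and the statement is the sharp comparison of total variation with the Hilbert metric given by Cohen and Fausti (2023). We are not aware of an earlier form of Theorem 2, or of (12), for $d\ge3$. The passage from $W$ to $W'$ in the proof of Theorem 2 is the standard elimination of a state of a Markov chain (Meyer, 1989). What our proof adds is that this operation preserves condition (3), with the parameters related by (4).

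## 8 Conclusion

For positive data, a reference set of CRS DMUs with spreads at most $R$ and $S$ guarantees its projection a scale efficiency of at least $\Phi_m(R)\Psi_s(S)$. No larger constant is valid, in either orientation. The guarantee is computed from the reference DMUs alone, so it keeps the one-pass character of Tone's method. When $m+s\ge3$, the same information does not in general decide between IRS, CRS and DRS, and the spreads place no limit on the scale elasticity.

## References

[1] Banker, R.D., A. Charnes and W.W. Cooper, 1984, "Some Models for Estimating Technical and Scale Inefficiencies in Data Envelopment Analysis," *Management Science,* 30, 1078-1092.

[2] Banker, R.D. and R.M. Thrall, 1992, "Estimation of Returns to Scale Using Data Envelopment Analysis," *European Journal of Operational Research,* 62, 74-84.

[3] Birkhoff, G., 1957, "Extensions of Jentzsch's Theorem," *Transactions of the American Mathematical Society,* 85, 219-227.

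[4] Bogetoft, P. and D. Wang, 2005, "Estimating the Potential Gains from Mergers," *Journal of Productivity Analysis,* 23, 145-171.

[5] Charnes, A., W.W. Cooper and E. Rhodes, 1978, "Measuring the Efficiency of Decision Making Units," *European Journal of Operational Research,* 2, 429-444.

[6] Cohen, S.N. and E. Fausti, 2023, "Hyperbolic Contractivity and the Hilbert Metric on Probability Measures," arXiv:2309.02413.

[7] Loukaki, M., 2023, "Doubly Stochastic Arrays with Small Support," *Australasian Journal of Combinatorics,* 86.

[8] Makur, A. and J. Singh, 2023, "Doeblin Coefficients and Related Measures," arXiv:2309.08475.

[9] Mehdiloozad, M. and B.K. Sahoo, 2015, "Measurement of Returns to Scale in DEA Using the CCR Model," arXiv:1508.01736.

[10] Meyer, C.D., 1989, "Stochastic Complementation, Uncoupling Markov Chains, and the Theory of Nearly Reducible Systems," *SIAM Review,* 31, 240-272.

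[11] Tone, K., 1995, "A Simple Characterization of Returns to Scale in DEA," Report 95-B-1, Graduate School of Policy Science, Saitama University.

[12] Tone, K., 1996, "A Simple Characterization of Returns to Scale in DEA," *Journal of the Operations Research Society of Japan,* 39, 604-613.

[13] Tone, K., 2005, "Errata: A Simple Characterization of Returns to Scale in DEA," *Journal of the Operations Research Society of Japan,* 48, 172.

[14] Zarepisheh, M., M. Soleimani-damaneh and L. Pourkarimi, 2006, "Determination of Returns to Scale by CCR Formulation without Chasing Down Alternative Optimal Solutions," *Applied Mathematics Letters,* 19, 964-967.
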